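# Learning from Positive Samples without a Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-only learning, the learner sees only positively labeled examples but is tested on both labels. Almost nothing is learnable in the worst case. Lee, Mehrotra, and Zampetakis [LMZ26, STOC] showed that every VC class becomes learnable if the learner also has samples from a *reference distribution* that covers the negative region. This second source of data is often exactly what is missing.

We show that convexity can replace it. Every class of convex sets in $\mathbb R^d$ with VC dimension $V$ is learnable from $\tilde O(dV/\varepsilon^2)$ positive samples, and nothing else, under every unknown log-concave distribution. The positives may be arbitrarily rare, and the bound is optimal up to logarithmic factors. When the log-density is smooth, unions of convex sets are also learnable from polynomially many samples.

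In contrast to the smoothed model, VC dimension alone is not enough. We construct a class of VC dimension at most $d$ for which beating random guessing under log-concave distributions takes $\exp(d^{\Omega(1)})$ positive samples.

Our methods also give:

1. **Learning under mixtures** of arbitrary log-concave distributions, with no separation assumption.
2. **Estimation under unknown truncation**, by a reduction to known truncation.
3. **Truncation detection** for every VC class, with no access to the untruncated distribution.

## 1 Introduction

PAC learning [Val84] assumes examples of both labels. Many datasets record only one: the patients who were diagnosed, or the sites where a species was seen. Natarajan formalized learning from such data.

**Definition 1 (Positive-only learning [Nat87]).** There is an unknown distribution $D^\star$ and an unknown target $H^\star$ in a known class $\mathcal H$. The learner receives i.i.d. samples from $P^\star=D^\star(\cdot\mid H^\star)$ and outputs a set $\hat H$. Its error is $D^\star(\hat H\triangle H^\star)$.

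For arbitrary $D^\star$, even halfplanes are not learnable [Nat87, Shv90]. There have been two main ways around this. One assumes that $D^\star$ is uniform, Gaussian, or in a known exponential family [FJK96, KTZ19, LMZ24]. The other gives the learner unlabeled samples, either from $D^\star$ [Den98] or from a reference distribution $D$ with $D^\star(S)\le D(S)^{1/q}/\sigma$ for all $S$ [LMZ26]. Either way, the learner is told where to look for negatives. This leaves the following question.

> *Can rich concept classes be learned in high dimension from positive samples alone, when the distribution is unknown and nonparametric?*

**Our Contribution.** We answer this question for log-concave distributions. The answer depends on the geometry of the concepts.

1. **Convex concepts are learnable (Theorems 3.1 and 3.2).** The optimal sample complexity is $\tilde\Theta(dV/\varepsilon^2)$.
2. **So are their unions (Theorem 3.3),** if the log-density is smooth.
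3. **General VC classes are not (Theorem 3.4),** even if the log-density is smooth.

These are sample-complexity results. Our algorithms call the same optimization oracle as the sample-efficient algorithm of [LMZ26], and we do not claim that they run in polynomial time.

**Roadmap.** Sections 1.1–1.3 describe the assumptions and results, and Section 1.4 explains the ideas. Formal statements are in Section 3, proofs in Section 4, and applications in Section 5.

### 1.1 Positive-Only Learning under Unknown Log-Concave Distributions

**Assumption 1 (Approximate Log-Concavity).** For a known $B\ge1$, the density $f^\star$ of $D^\star$ satisfies $f\le f^\star\le Bf$ for some unknown log-concave function $f$.

With $B=1$ this already includes all Gaussians and the uniform distribution on every convex body. Nothing is assumed about the location, covariance, or support.

For non-convex concepts we use a regularity condition that is standard in log-concave sampling.

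**Assumption 2 (Smooth Log-Concavity).** $D^\star$ has density $e^{-\varphi}$, where $\varphi$ is convex and $\nabla\varphi$ is $\beta$-Lipschitz, and $\operatorname{tr}\operatorname{Cov}(D^\star)\le\rho^2$. The bounds $\beta,\rho$ are known, and we write $\kappa=\max\{1,\beta\rho^2\}$.

Adding $\mathcal N(0,\sigma^2I)$ noise to any log-concave distribution gives $\beta=1/\sigma^2$. Our bounds are polynomial in $\kappa$, so inverse-polynomial noise is enough.

### 1.2 Our Main Results

**Informal Theorem 1.1 (see Theorems 3.1 and 3.2).** Under every unknown log-concave distribution, $\tilde O(dV/\varepsilon^2)$ positive samples suffice to learn any class of convex sets with VC dimension $V$. Some such classes require $\tilde\Omega(dV/\varepsilon^2)$.

This covers halfspaces, polytopes with polynomially many facets, ellipsoids, and their intersections. To our knowledge, no bound polynomial in $d$ was known even for a single halfspace. Given a reference distribution with $q=1$ and $\sigma=\Omega(1)$, [LMZ26] use $\tilde O(V/\varepsilon^2)$ samples, so we pay one extra factor of $d$. Our guarantee is also relative: the error is at most $\varepsilon D^\star(H^\star)$, however small $D^\star(H^\star)$ is.

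**Informal Theorem 1.2 (see Theorem 3.3).** Under Assumption 2, if $D^\star(H^\star)\ge\alpha$, then unions of $k$ convex sets from a class of VC dimension $V$ are learnable from $\mathrm{poly}(d,V,k,\kappa,1/\alpha,1/\varepsilon)$ positive samples.

Examples include DNF formulas and decision trees over halfspaces.

**Informal Theorem 1.3 (see Theorem 3.4).** For some class of VC dimension at most $d$, every learner with fewer than $\exp(d^{\Omega(1)})$ positive samples has error $1/2-o(1)$ under some smooth log-concave distribution with nearly balanced labels.

It follows that polynomially many positives cannot, in general, be turned into a reference distribution with $q=O(1)$ and $\sigma=1/\mathrm{poly}(d)$. Otherwise [LMZ26] would learn this class. Appendix A shows that at inverse-polynomial accuracy, even a halfspace minus a fixed ball is hard.

### 1.3 Generalizations and Applications to Truncated Statistics

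Convex concepts remain learnable under mixtures of log-concave distributions, provided every component has a non-trivial fraction of positives (Theorem 5.1). Our relative guarantee also reduces estimation under unknown convex truncation to estimation under known truncation (Corollary 5.2).

Earlier tests for truncation need to know the untruncated distribution [DNS23, DLNS24] or to sample it approximately [LMZ26]. Under Assumption 2, ours needs neither and works for every VC class (Theorem 5.3). For the class in Theorem 3.4, detection therefore takes polynomially many samples while learning takes $\exp(d^{\Omega(1)})$.

### 1.4 Technical Overview

#### 1.4.1 Challenges in Using Existing Approaches

**Issue I: The distribution cannot be estimated.** Even when $P^\star$ is uniform on a convex body, learning it takes $2^{\Omega(\sqrt d)}$ samples [GR09]. We cannot fit a density and extrapolate it.

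**Issue II: Perturbed positives do not reach the negatives.** A dilation by much more than $1+1/d$ changes volumes so much that the dilated points are atypical for $D^\star$. A smaller dilation covers only a thin layer around $H^\star$.

**Issue III: The distribution has boundaries of its own.** If $P^\star$ is uniform on a cube, any of its $2d$ facets could be the target halfspace. The learner must respect all of them.

#### 1.4.2 Our Approach: Dilate, Peel, and Apply Isoperimetry

We dilate the positives about their mean by $1+\Theta(1/d)$ and treat the results as unlabeled data. Following the iterative scheme of [LMZ26], we intersect consistent hypotheses until none removes many more dilated points. The resulting set $L$ has almost no false positives in the thin layer around $H^\star$.

The data say nothing about the rest of space. However, $L$ is convex, so $D^\star$ restricted to $L$ is log-concave and has no bottleneck. If $L$ had many false positives anywhere, it would have many next to $H^\star$.

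A direct generalization bound would give a factor $d^2$. We obtain $d$ by peeling in logarithmically many stages, each on fresh data.

#### 1.4.3 Lower Bounds from Random Facets

We use convex sets with exponentially many facets, each displaced at random. A learner never sees the same facet twice, so it observes only the *average* over the displacements. This average need not be log-concave.

For Theorem 3.4, each facet moves at a random constant speed in a hidden time $s\in[-1,1]$. We plant a fine oscillation in the joint law of its position and speed. The oscillation averages out except near one chosen time, as in a plasma echo [GOM67].

Positives come from times $s<0$. Negatives come from times $s>0$ and carry echoes with secret signs. Averaged over the secret, the negatives have almost the same law as the positives.

### 1.5 Takeaways and Open Problems

For convex concepts, isoperimetry can do the work of unlabeled data. For general concepts it cannot. Our hard distributions are badly conditioned, which suggests the first question below.

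**Open Problem 1.** Is every VC class learnable from polynomially many positive samples when $I\preceq\nabla^2\varphi\preceq O(1)I$?

**Open Problem 2.** Does Theorem 3.3 hold without the smoothness assumption?

### 1.6 Related Work

**Positive-only learning.** Proper learnability in the worst case is characterized in [BMMZ26]. Faster algorithms for the smoothed model with a Gaussian reference appear in [DIKM26]. Recent polynomial-time algorithms for unknown truncation assume Gaussian data [LSSW26, Tru26]. Work on learning a body from uniform samples [FJK96, AGR13] assumes that the density is constant on the target.

**Synthetic negatives and expansion.** Training against perturbed positives is a common heuristic in one-class classification [GRJ+20]. Theorems 3.1 and 3.3 give it high-dimensional PAC guarantees. Expansion has been used to propagate labels in co-training [BBY04], where unlabeled data is available.

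**Techniques.** Our peeling procedure refines that of [LMZ26], and similar greedy procedures appear in [GKKM20, KK21]. The building block of our lower bounds is a variant of the cross-polytope with peaks of Goyal and Rademacher [GR09], who also take products of it. Eldan [Eld11] used random convex bodies whose samples are indistinguishable.

## 2 Preliminaries

**Notation.** We write $\mathbb B(x,r)$ for a Euclidean ball, $A_t$ for the open $t$-neighborhood of $A$, and $\hat Q$ for the empirical measure of a sample from $Q$. A distribution is *isotropic* if it has mean $0$ and covariance $I$. The letters $c,C$ denote positive absolute constants. We assume $V\ge1$ and the usual measurability conditions.

Given finite sets $P$ and $U$, the **Pessimistic-ERM** oracle [LMZ26] returns an $H\in\mathcal H$ that contains $P$ and minimizes $|H\cap U|$.

**Fact 2.1 (Relative deviations; [BBL05, Theorem 5.1]).** Let $\mathcal F$ have growth function $\Pi$. With probability $1-\delta$ over $n$ samples from $Q$, every $F\in\mathcal F$ satisfies
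$$\Big|\sqrt{Q(F)}-\sqrt{\hat Q(F)}\Big|\le2\sqrt{\big(\ln\Pi(2n)+\ln(8/\delta)\big)/n}.$$
For a fixed Boolean combination of $m$ sets from a class of VC dimension $V$, Sauer's lemma gives $\ln\Pi(2n)\le mV\ln(2n+1)$.

**Fact 2.2 (see [LV07, Section 5]).** Log-concavity is preserved by marginals, convolutions, and restriction to convex sets. A real isotropic log-concave variable $Y$ has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|\ge t]\le e^{1-t}$.

**Fact 2.3 (Isoperimetry [Kla23]).** There is $1\le\psi=O(\sqrt{\log 2d})$ such that the following holds. If $\nu$ is log-concave on $\mathbb R^d$ with $\operatorname{Cov}(\nu)\preceq\lambda^2I$, and $\nu(A)\ge1/2$, then
$$1-\nu(A_t)\le e^{-t/(\lambda\psi)}\,(1-\nu(A)).$$

This is the integrated form of the Cheeger inequality. The recent proof of the KLS conjecture gives $\psi=O(1)$ [BKL26], but we do not need it.

**Fact 2.4 (Poincaré inequality [Bob99]).** For log-concave $\nu$, any point $x_0$, and any Lipschitz $u$, we have $\operatorname{Var}_\nu u\le C\,\mathbb E_\nu|X-x_0|^2\cdot\mathbb E_\nu|\nabla u|^2$.

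## 3 Learning Model and Main Results

Throughout, the learner receives only the samples of Definition 1, and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 3.1 (Convex Concepts).** Let $\mathcal H$ be a class of convex subsets of $\mathbb R^d$ with VC dimension $V$. Suppose Assumption 1 holds and $D^\star(H^\star)>0$. Algorithm 1 draws
$$\tilde O\big(B^4\,d\,(V+\log(1/\delta))/\varepsilon^2\big)$$
positive samples and makes $\tilde O(B^3d/\varepsilon)$ calls to Pessimistic-ERM. With probability $1-\delta$, it outputs a convex set $\hat H$ with
$$D^\star(\hat H\triangle H^\star)\le\varepsilon\,D^\star(H^\star).$$

**Theorem 3.2 (Optimality).** Let $\varepsilon\le1/100$ and $b=\lceil C\log(dV/\varepsilon)\rceil$, and suppose $d,V\ge(b+1)^2$. There is a class of polyhedra in $\mathbb R^d$, of VC dimension at most $V$, with the following property. Every learner using at most $c\,dV/(b^3\varepsilon^2)$ positive samples has expected error at least $2\varepsilon$ for some log-concave $D^\star$ and some target with $D^\star(H^\star)\ge2/3$.

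**Theorem 3.3 (Unions of Convex Sets).** Let $\mathcal C$ be a class of convex sets with VC dimension $V$, and let $\mathcal H$ consist of unions of at most $k$ members of $\mathcal C$. Suppose Assumption 2 holds and $D^\star(H^\star)\ge\alpha$ for a known $\alpha$. Then $V\cdot\mathrm{poly}(dk\kappa/(\alpha\varepsilon))\log(1/\delta)$ positive samples and one call to Pessimistic-ERM suffice to find, with probability $1-\delta$, an $\hat H\in\mathcal H$ with error at most $\varepsilon$.

**Theorem 3.4 (General VC Classes).** For all large $d$, there is a class of at most $2^d$ subsets of $\mathbb R^d$ with the following property. Every learner using at most $\exp(cd^{1/11})$ positive samples has expected error at least $1/2-O(d^{-1/22})$ on some instance. In this instance, Assumption 2 holds with $\kappa=\mathrm{poly}(d)$, and $|D^\star(H^\star)-1/2|=O(d^{-1/22})$.

Both lower bounds apply to randomized improper learners with unlimited computation.

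## 4 Proofs of Main Results

**Outline of this section.** Sections 4.1 and 4.2 prove the upper bounds. Section 4.3 introduces random facets, which Sections 4.4 and 4.5 use for the lower bounds.

### 4.1 Proof of Theorem 3.1 (Convex Concepts)

Let $c_0=e^{-6}/48$.

> **Algorithm 1: Dilate-and-Peel**
> 1. Set $K=2d+2\ln(100B^4)$, $\theta=1/K$, $r=1/(6B)$, $\eta=\varepsilon/(2B)$, and $\gamma=c_0\varepsilon\theta r/(4B^2\psi)$.
> 2. Let $x_0$ be the average of $\tilde O(B^2d\log(1/\delta))$ positive samples.
> 3. Let $R^\star$ be the law of $X+\theta(X-x_0)$, where $X$ is a fresh positive sample.
> 4. Return $\mathrm{Peel}(P^\star,R^\star,\gamma,\eta,\delta/2)$.

> **Algorithm 2: Peel$(P,R,\gamma,\eta,\delta)$**
> 1. Draw $\tilde O((V+\log(1/\delta))/(\gamma\eta))$ samples from $P$. Call $H\in\mathcal H$ *consistent* if it contains all of them.
> 2. Set $L=\mathbb R^d$, $J=\lceil\log_3(4/\gamma)\rceil+2$, and $\gamma_j=\gamma\,(J+j)^2/(2J+1)^2$.
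> 3. For each stage $j=1,\dots,J$:
>    - Draw $\tilde O((V+\log(1/\delta))/\gamma)$ fresh samples from $R$, with empirical measure $\hat R_j$.
>    - While some consistent $H$ has $\hat R_j(L\setminus H)\ge\gamma_j$, set $L\leftarrow L\cap H$.
> 4. Return $L$.

Each test of the while-condition is one call to Pessimistic-ERM. The analysis has three steps.

#### Step A (Peeling)

**Lemma 4.1.** Let $P,R$ be any distributions, and let $H^\star\in\mathcal H$ satisfy $P(H^\star)=1$. With probability $1-\delta$, Peel returns an intersection $L$ of at most $6/\gamma$ members of $\mathcal H$ such that $P(L)\ge1-\eta$ and $R(L\setminus H^\star)\le\gamma$.

*Proof.* Let $L_j$ be the set after stage $j$, and let $m_j$ be the number of hypotheses added in that stage. The parts removed are disjoint, so $m_j\le1/\gamma_j\le4/\gamma$. Put $\xi=\gamma/(9(2J+1)^2)$, so that $\sqrt{\gamma_{j+1}}-\sqrt{\gamma_j}=3\sqrt\xi$.

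The set $L_{j-1}$ is fixed before the samples of stage $j$ are drawn. Apply Fact 2.1 and take a union bound over $j$ and over $a,a'\ge0$ with $1\le a+a'\le8/\gamma$. With probability $1-\delta/2$, every set
$$F=(L_{j-1}\cap H_1\cap\dots\cap H_a)\setminus(H'_1\cap\dots\cap H'_{a'})$$
with $H_i,H_i'\in\mathcal H$ satisfies
$$\Big|\sqrt{R(F)}-\sqrt{\hat R_j(F)}\Big|\le\sqrt{(a+a')\xi}.\tag{1}$$

We claim that $m_{j+1}\le m_j/3$. Write $m=m_j$ and $m'=m_{j+1}$, assume $m'\ge1$, and let $F=L_j\setminus L_{j+1}$. By construction, $\hat R_{j+1}(F)\ge m'\gamma_{j+1}$. Since stage $j$ ended, $\hat R_j(F)\le m'\gamma_j$. Applying (1) in both stages gives
$$\sqrt{m'\gamma_{j+1}}-\sqrt{m'\xi}\le\sqrt{R(F)}\le\sqrt{m'\gamma_j}+\sqrt{(m+m')\xi}.$$
Hence $2\sqrt{m'}\le\sqrt{m+m'}$, which proves the claim.

It follows that $\sum_jm_j\le6/\gamma$ and $m_J=0$. Thus $L=L_{J-1}$. Since $H^\star$ is consistent, $\hat R_J(L\setminus H^\star)<\gamma_J$. By (1),
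$$\sqrt{R(L\setminus H^\star)}\le\sqrt{\gamma_J}+\sqrt\xi\le\sqrt\gamma.$$

Finally, $L$ contains every sample from $P$. Fact 2.1, applied to complements of intersections of at most $6/\gamma$ hypotheses, gives $P(L^c)\le\eta$ with probability $1-\delta/2$. ∎

#### Step B (Finding a Center)

Let $p$ be a log-concave density with $M=\sup p$. For all $x,y$, we have $\sqrt{p(x)p(y)}\le p((x+y)/2)$. Integrating in $x$ and taking the supremum over $y$ gives $\sqrt M\int\sqrt p\le2^d$. Therefore
$$\int_{\{p<e^{-t}M\}}p\le2^de^{-t/2}.\tag{2}$$

**Lemma 4.2.** Let $P$ be isotropic and log-concave with density $p$, and let $Q\le BP$ be a probability measure. Put $\Lambda=\{p\ge e^{-K}\sup p\}$, with $K$ as in Algorithm 1. Then $P(\Lambda^c)\le1/(100B^4)$, and $\Lambda$ contains the ball of radius $1/(3B)$ about the mean of $Q$.

*Proof.* The first claim is (2). Suppose a point $x_1$ of the ball lies outside the convex set $\Lambda$. Then some unit vector $u$ satisfies $u\cdot x\le t:=u\cdot x_1$ for all $x\in\Lambda$. Since $P(u\cdot X>t)<1/e$, Fact 2.2 gives $t\ge0$.

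Under $Q$, the variable $Y=t-u\cdot X$ has density at most $B$ and is nonnegative with probability at least $0.99$. So its positive part satisfies $\mathbb E_QY_+\ge0.99^2/(2B)$. Its negative part satisfies
$$\mathbb E_QY_-\le B\,\mathbb E_P\big[|u\cdot X|\mathbf 1_{\Lambda^c}\big]\le B\sqrt{P(\Lambda^c)}\le0.1/B.$$
Thus $\mathbb E_QY\ge0.39/B$. But $\mathbb E_QY=u\cdot(x_1-\mathbb E_QX)\le1/(3B)$, a contradiction. ∎

#### Step C (False Positives Show Up after Dilation)

**Lemma 4.3.** Let $f$ be integrable and log-concave, and write $F(A)=\int_Af$. Let $H$ be convex with $F(H)=1$, and suppose $P=F(\cdot\cap H)$ is isotropic. Let $0<\theta\le1/d$ and $0<r\le1$, and suppose
$$\mathbb B(x_0,r)\subseteq H\qquad\text{and}\qquad f(x_0)\ge e^{-1/\theta}\sup\nolimits_Hf.$$
Let $R$ be the law of $X+\theta(X-x_0)$ for $X\sim P$. If $0<\varepsilon\le1/2$ and $L$ is convex with $P(L)\ge1/2$ and $F(L\setminus H)>\varepsilon$, then
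$$R(L\setminus H)\ge c_0\,\varepsilon\theta r/\psi.$$

*Proof.* Boundaries of convex sets have measure zero. By continuity, there is $t>0$ such that $L'=L\cap H_t$ has $F(L'\setminus H)=\varepsilon$. Let $\nu$ be $F$ restricted to $L'$ and normalized. Then $\nu$ is log-concave, $\nu(H)\ge1/2$, and $F(L')\le3/2$.

For a unit vector $u$, Chebyshev's inequality under $P$ gives
$$\nu(|u\cdot x|\le2)\ge\frac{1/2-1/4}{3/2}=\frac16.$$
By the density bound in Fact 2.2, the standard deviation of $u\cdot x$ under $\nu$ is at most $24$. Fact 2.3 now shows that the layer $W=(L'\cap H_{\theta r})\setminus H$ satisfies
$$F(W)\ge\varepsilon\big(1-e^{-\theta r/(24\psi)}\big)\ge\varepsilon\theta r/(48\psi).$$

It remains to show that $R$ has density at least $e^{-6}f$ on $W$. Let $M'=\sup_{L'}f$. By (2), the set $\{f\ge e^{-4d}M'\}$ has $\nu$-mass above $1/2$, so it meets $H$. Hence $f(x_0)\ge e^{-1/\theta-4d}M'$.

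Write $x\in W$ as $y+\theta ru$ with $y\in H$ and $|u|\le1$. Its preimage under the dilation is
$$x'=\frac{x+\theta x_0}{1+\theta}=\frac{y+\theta(x_0+ru)}{1+\theta}\in H.$$
Log-concavity gives $f(x')\ge f(x)\,(f(x_0)/M')^{\theta/(1+\theta)}\ge e^{-5}f(x)$. So the density of $R$ at $x$ is $(1+\theta)^{-d}f(x')\ge e^{-6}f(x)$. ∎

*Proof of Theorem 3.1.* Rescale $f$ and $f^\star$ by the same factor so that $F(H^\star)=1$, and let $P=F(\cdot\cap H^\star)$. Then $P/B\le P^\star\le BP$. The algorithm commutes with invertible affine maps, so we may assume that $P$ is isotropic.

Under $P^\star$, each coordinate has tails bounded by $Be^{1-t}$. By Bernstein's inequality, $x_0$ is within $1/(6B)$ of the mean of $P^\star$ with probability $1-\delta/2$. Lemma 4.2 then gives $\mathbb B(x_0,r)\subseteq\Lambda\subseteq H^\star$. Thus $x_0$ satisfies the hypotheses of Lemma 4.3, and the measure $R$ defined there satisfies $R\le BR^\star$.

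By Lemma 4.1, with probability $1-\delta/2$, the output $L$ satisfies $P^\star(L^c)\le\varepsilon/(2B)$ and $R^\star(L\setminus H^\star)\le\gamma$. Hence $P(L)\ge1/2$ and
$$R(L\setminus H^\star)\le B\gamma<c_0\,\frac{\varepsilon}{2B}\,\theta r/\psi.$$
Since $L$ is convex, Lemma 4.3 gives $F(L\setminus H^\star)\le\varepsilon/(2B)$. So the false positives have mass at most $(\varepsilon/2)D^\star(H^\star)$. The bound on $P^\star(L^c)$ gives the same for the false negatives. ∎

### 4.2 Proof of Theorem 3.3 (Unions of Convex Sets)

Rescale space so that $\beta=1$, and take $\rho^2=\kappa$. Let $X\sim D^\star$ and $Z\sim\mathcal N(0,I)$ be independent, and put $X'=X+\tau Z$.

**Lemma 4.4 (Reversal).** If $\tau^2\le1/(8d)$, then every measurable $E\subseteq\mathbb R^{2d}$ satisfies
$$\Pr[(X',X)\in E]\le\sqrt{2\Pr[(X,X')\in E]}.$$

*Proof.* Smoothness gives $1=\int e^{-\varphi(x+h)}dx\ge e^{-|h|^2/2}\,\mathbb Ee^{-h\cdot\nabla\varphi(X)}$. That is,
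$$\mathbb Ee^{-h\cdot\nabla\varphi(X)}\le e^{|h|^2/2}\quad\text{for all }h.\tag{3}$$
The likelihood ratio of $(X',X)$ with respect to $(X,X')$ is $e^{\varphi(x)-\varphi(x')}$. By convexity and (3), its second moment is at most
$$\mathbb Ee^{-2\tau Z\cdot\nabla\varphi(X)}\le\mathbb Ee^{2\tau^2|Z|^2}=(1-4\tau^2)^{-d/2}\le2.$$
The claim follows by Cauchy–Schwarz. ∎

The next proof uses a standard smoothing argument, as in [Led94].

**Lemma 4.5 (Crossing).** Let $\zeta\in(0,1/2]$ and $\tau=c_1\zeta^4/(d^4\rho)$, for a small constant $c_1$. Let $p=c(\zeta^3\tau^2/\rho^2)^2$. If $G$ is convex, $A$ is measurable, and both $G\cap A$ and $G\setminus A$ have $D^\star$-mass at least $\zeta$, then
$$\Pr[X\in A,\ X'\in G\setminus A]\ge p.$$

*Proof.* Put $a=\zeta/(2d)$ and $G'=\{x:x\pm ae_i\in G\text{ for all }i\}$. This is a convex subset of $G$.

On a line parallel to $e_i$, the $i$-th condition removes from $G$ at most two intervals of length $a$. The maximum of $e^{-\varphi}$ on that line is at most $\frac12\int|\partial_ie^{-\varphi}|\,dx_i$. By (3), $\mathbb E(\partial_i\varphi)^2\le1$. Hence
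$$D^\star(G\setminus G')\le a\sum_i\mathbb E|\partial_i\varphi|\le\zeta/2.$$
So $D^\star(G')\ge\zeta$, and $\nu=D^\star(\cdot\mid G')$ satisfies $\operatorname{Var}_\nu\mathbf 1_A\ge\zeta/4$.

Let $u(x)=\Pr[x+\tau Z\in A]$ and $\Phi=\mathbb E_\nu|u-\mathbf 1_A|$. Since $\tau\nabla u(x)=\mathbb E[Z(\mathbf 1_A(x+\tau Z)-u(x))]$, we have
$$\tau^2|\nabla u|^2\le u(1-u)\le|u-\mathbf 1_A|.$$
By Fact 2.4,
$$\zeta/4\le2\Phi+2\operatorname{Var}_\nu u\le2\Phi+2C\rho^2\Phi/(\zeta\tau^2).$$
Therefore $\Pr[X\in G',\ \mathbf 1_A(X)\ne\mathbf 1_A(X')]\ge\zeta\Phi\ge2\Phi_0$, where $\Phi_0=c'\zeta^3\tau^2/\rho^2$ for an absolute constant $c'>0$.

If $X\in G'$ and $\tau\|Z\|_1\le a$, then $X'\in G$. For small $c_1$, we have $\Pr[\tau\|Z\|_1>a]\le3d^4\tau^4/a^4\le\Phi_0$. So with probability at least $\Phi_0$, both points lie in $G$ and exactly one lies in $A$.

Let $p'=\Pr[X\in G\cap A,\ X'\in G\setminus A]$. Lemma 4.4 gives $p'+\sqrt{2p'}\ge\Phi_0$, and hence $p'\ge\Phi_0^2/6$. ∎

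*Proof of Theorem 3.3.* Take $\zeta=\alpha\varepsilon/(8k)$, with $\tau$ and $p$ as in Lemma 4.5. Let $R$ be the law of a positive sample plus $\tau Z$. Choose an inverse-polynomial $\xi\le\varepsilon/(8k)$ with $2\xi+\sqrt{2\xi}/\alpha<p$.

Draw enough samples from $P^\star$ and $R$ that both empirical measures are $\xi$-accurate on $\mathcal H$. By Fact 2.1, the stated number suffices. Let $\tilde H$ be the output of Pessimistic-ERM on these samples. Output the union of those convex pieces $G$ of $\tilde H$ with $\hat P^\star(G)\ge\varepsilon/(4k)$.

The false negatives have mass at most $\xi+k(\varepsilon/(4k)+\xi)\le\varepsilon/2$.

For the false positives, note that $R(\tilde H)\le R(H^\star)+2\xi$. Also $D^\star(H^\star\setminus\tilde H)\le\xi$, so Lemma 4.4 gives $R(H^\star\setminus\tilde H)\le\sqrt{2\xi}/\alpha$. Thus
$$R(\tilde H\setminus H^\star)=R(\tilde H)-R(H^\star)+R(H^\star\setminus\tilde H)<p.$$
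Every retained piece $G$ therefore has $\Pr[X\in H^\star,\ X'\in G\setminus H^\star]<p$. It also has $D^\star(G\cap H^\star)\ge\zeta$. Lemma 4.5 forces $D^\star(G\setminus H^\star)<\zeta$, so the false positives have mass at most $k\zeta\le\varepsilon/8$. ∎

### 4.3 Log-Concave Distributions with Random Facets

**One block.** Fix $b\ge2$. A *block* is a pair $(x,y)\in\mathbb R^b\times\mathbb R$. Its *orthant* is $v=\operatorname{sign}(x)$ and its *height* is $w=\|x\|_1-y$. Let $\pi$ be the probability density proportional to
$$e^{-y}\,\mathbf 1\{w\le\min\nolimits_i|x_i|\}.$$
It is log-concave, because $\|x\|_1-\min_i|x_i|$ is convex.

Under $\pi$, the orthant is uniform and independent of the height. The minimum of $b$ standard exponentials is exponential with rate $b$, so the height has density
$$q(w)=(1-1/b)\min\{e^w,e^{-(b-1)w}\}.$$
Its distribution function $Q$ satisfies $Q(0)=1-1/b\ge1/2$.

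On the support of $\pi$, every sign vector $v'\ne v$ satisfies $v'\cdot x-y\le w-2\min_i|x_i|\le0$. Hence, for any numbers $h_{v'}\in[0,\infty]$,
$$w\le h_v\iff v'\cdot x-y\le h_{v'}\text{ for all }v'\in\{\pm1\}^b.\tag{4}$$
So we may cap the height separately in each orthant and keep convexity.

**Many blocks.** For $j\in[m]$ and $v\in\{\pm1\}^b$, let $h_{j,v}:[-1,1]\to[0,\infty]$ be independent random functions, each affine or identically $\infty$. On $s\in[-1,1]$ and $m$ blocks, consider the density proportional to
$$\prod_{j=1}^m\pi(x_j,y_j)\,\mathbf 1\{w_j\le h_{j,v_j}(s)\}.\tag{5}$$
Let $D_h$ be its marginal on the blocks. By (4) and Fact 2.2, $D_h$ is log-concave.

Define the *averaged distribution* $\mu$ in the same way, with each indicator in (5) replaced by its expectation over $h$. We fill any unused dimensions with independent standard Gaussians.

**Lemma 4.6.** For every $n$, we have $d_{\rm TV}(\mathbb E_hD_h^{\otimes n},\mu^{\otimes n})\le2n^2m2^{-b}$.

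*Proof.* We prove this with the coordinates $s$ included. The normalizer of (5) is
$$Z_h=\int_{-1}^1\prod_jZ_j(s)\,ds,\qquad Z_j(s)=2^{-b}\sum_vQ(h_{j,v}(s)).$$
The normalizer of $\mu$ is $\mathbb EZ_h$.

Fix $n$ points whose orthants are distinct in every block. Let $\mathcal E$ be the event that $h$ satisfies all $nm$ of their constraints. These involve distinct functions $h_{j,v}$, so $\Pr[\mathcal E]$ is the product of their probabilities, and the functions remain independent given $\mathcal E$.

Conditioning on $\mathcal E$ affects only $n$ terms of each $Z_j(s)$, and all terms lie in $[1/2,1]$. Hence $\mathbb E[Z_h\mid\mathcal E]\le(1+n2^{-b})^m\,\mathbb EZ_h$. By Jensen's inequality,
$$\mathbb E[Z_h^{-n}\mid\mathcal E]\ge e^{-n^2m2^{-b}}(\mathbb EZ_h)^{-n}.$$
So at such points, the density of $\mathbb E_hD_h^{\otimes n}$ is at least $1-n^2m2^{-b}$ times that of $\mu^{\otimes n}$.

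Under $\mu$, each orthant of each block has probability at most $2\cdot2^{-b}$. The remaining tuples therefore have $\mu^{\otimes n}$-mass at most $n^2m2^{-b}$. ∎

**Corollary 4.7.** Fix a target $H$ with $\mu(H)\ge1/3$ and a learner that uses $n$ positive samples. Its expected error under $D_h$, averaged over $h$, is at least its expected error under $\mu$ minus $O((n+b)^2m2^{-b})$. Moreover, $\mathbb E_h(D_h(H)-\mu(H))^2=O(m2^{-b})$. Both claims also hold if independent noise is added to every point.

*Proof.* Draw $N=6n+24b$ points and one test point, and train on the first $n$ points that lie in $H$. Under $\mu$, there are fewer than $n$ such points with probability at most $e^{-b}$. Apply Lemma 4.6 to the event that there are enough of them and the test point is misclassified.

The second claim follows from Lemma 4.6 with one and two points. Adding noise cannot increase total variation distance. ∎

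### 4.4 Proof of Theorem 3.2 (Optimality)

**Construction.** Let $m=\lfloor d/(b+1)\rfloor$ and $k=\lfloor V/b\rfloor$. Choose a power of two $\Gamma\le2^b$ such that $\lambda=1/((b-1)\Gamma)$ satisfies $16\varepsilon\le k\lambda<32\varepsilon$.

Split the orthants of each block into $\Gamma$ equal *groups*. From the $m\Gamma$ groups, form $k$ disjoint *bins* of $\ell=\lfloor m\Gamma/k\rfloor$ groups each. Then $2\le\ell\le2^b$ and $\ell=\Omega(d/(b^2\varepsilon))$.

A secret $z\in[\ell]^k$ selects one group from each bin. Define
$$H_z=\{v\cdot x_j\le y_j\text{ for all }(j,v)\text{ in the selected groups}\}.$$
This class has VC dimension at most $k\log_2\ell\le V$.

Set $h_{j,v}\equiv\infty$ in the selected groups. In the other groups of the bins, set $h_{j,v}\equiv\infty$ independently with probability $1/\ell$. Set all remaining functions to $0$. Let $\mu_z$ be the averaged distribution.

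**The averaged distribution.** Say that a point is *in cap $g$*, for a group $g$ of block $j$, if $w_j>0$ and $v_j\in g$. By (4), a point of the support lies in $H_z$ exactly when it is in no selected cap.

Under $\mu_z$ the blocks are independent. The odds of cap $g$ against $\{w_j\le0\}$ are $\lambda$ if $g$ is selected, and $\lambda/\ell$ for the other groups of the bins. The selected caps also have odds $\lambda$ under $D_h$. So both $\mu_z(H_z)$ and $D_h(H_z)$ are at least $1-k\lambda\ge2/3$.

A point has *type $g$* if it is in cap $g$ and in no other cap. Its law given its type does not depend on $z$. All the odds sum to at most $2k\lambda<\ln2$, so the probability of type $g$ is at least half the odds of $g$.

**Error in one bin.** Fix a bin, and fix $z$ outside it. Let $P_0$ be the product distribution in which all $\ell$ groups of this bin have odds $\lambda/\ell$, the selected groups of the other bins have odds $0$, and the other odds are unchanged.

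Whichever group $z$ selects in this bin, the law of the positives is $P_0$ conditioned on avoiding that cap. So for $n\le\ell/(8\lambda)$, the training sample is within total variation $1/8$ of $P_0^{\otimes n}$.

Let $a$ be the probability that the learner, trained on $P_0^{\otimes n}$, accepts a point whose type is a uniformly random group of the bin. Average over the selected group. The error on the types of this bin is at least
$$\frac\lambda2\Big(a-\frac18\Big)_++\frac\lambda2\Big(1-\frac1\ell\Big)\Big(\frac78-a\Big)_+\ge\frac{3\lambda}{16}.$$

**Conclusion.** Summing over bins, the expected error under $\mu_z$ for uniform $z$ is at least $3k\lambda/16\ge3\varepsilon$. This holds for all $n\le\ell/(8\lambda)$, and $\ell/(8\lambda)=\Omega(dV/(b^3\varepsilon^2))$. When the constant in $b$ is large enough, Corollary 4.7 loses at most $\varepsilon$. Hence some pair $(z,h)$ gives expected error at least $2\varepsilon$. ∎

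### 4.5 Proof of Theorem 3.4 (General VC Classes)

Let $b$ be the largest integer with $(b+1)^2b^9\le d$. Set
$$m=(b+1)b^9,\qquad\eta=b^{-6},\qquad g=b^{-1/2}.$$
Call a quantity *negligible* if it is $e^{-\Omega(b)}$.

**Construction.** Assign $b^9$ blocks to each time $t\in\{0,1/b,\dots,1\}$, and let $t_j$ be the time of block $j$. Fix $z\in[-1,1]^m$. For each pair $(j,v)$, draw $(a_0,a_1)$ independently from the density
$$\frac1{2\pi}e^{-(a_0^2+a_1^2)/2}\Big(1+z_j\sin\big(b(a_0+a_1t_j)\big)\Big).$$
Set $h_{j,v}(s)=\eta(b+a_0+a_1s)$ if $|a_0|+|a_1|\le b$, and $h_{j,v}\equiv0$ otherwise.

Put $U=a_0+a_1s$ and $u_j=w_j/\eta-b$. Let $F_{j,s}(u)=\Pr[U\ge u]$ in block $j$. Let $M_z$ be the finite measure, on $s$ and the blocks, with density
$$\frac12\prod_j\frac{\pi(x_j,y_j)\,F_{j,s}(u_j)}{Q(\eta b)}.\tag{6}$$

Under the standard Gaussian, the law of $a_0+a_1t_j$ given $U$ is Gaussian with mean $\varrho U$ and variance $(s-t_j)^2/\omega$, where
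$$\omega=1+s^2,\qquad\varrho=(1+st_j)/\omega.$$
So in block $j$, the density of $U$ with respect to $\mathcal N(0,\omega)$ is
$$1+z_j\,\chi\sin(b\varrho U),\qquad\chi=e^{-b^2(s-t_j)^2/(2\omega)}.\tag{7}$$

**Step A (Time is nearly uniform).** The $j$-th factor of (6) has mass $\mathbb EQ(\eta b+\eta U)/Q(\eta b)$. By (7), $|\mathbb EU|\le2be^{-b^2/2}$ and $\mathbb EU^2\le4$. Since $Q'=q$ is $b$-Lipschitz, this mass is $1+O(b\eta^2)=1+O(b^{-11})$.

Hence the $s$-marginal of $M_z$ has density $\frac12(1+O(1/b))$. Any partial product of the factors also has mass $O(1)$. By telescoping, a uniformly negligible change to the functions $F_{j,s}$ therefore changes $M_z$ negligibly in total variation. This has two consequences.

- The event $|a_0|+|a_1|>b$ has negligible probability. So the averaged distribution $\mu_z$ is negligibly far from the normalization of $M_z$.
- If $|s-t_j|\ge g$, then $\chi\le e^{-b/4}$. So at time $s$, changing any of the $z_j$ with $|s-t_j|\ge g$ has a negligible effect.

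**Step B (Detecting an echo).** Suppose $z\in\{\pm1\}^m$. Let $\Psi(u)=e^{-u^2/2}\sin(bu)$, and define
$$Y_j=\Psi'(u_j)/q(w_j),\qquad T_t=\sum_{j:\,t_j=t}z_jY_j.$$

Condition on $s$. The blocks are then independent, and $w_j$ has density $q(w)F_{j,s}(u)/N_j$, where $N_j=1-O(1/b)$. Thus
$$\mathbb EY_j=\frac\eta{N_j}\int\Psi'(u)F_{j,s}(u)\,du=\frac\eta{N_j}\,\mathbb E\Psi(U).$$
Since $\Psi$ is odd, (7) and a Gaussian integral give, with $\omega'=\omega/(1+\omega)\in[1/2,2/3]$,
$$z_j\,\mathbb E\Psi(U)=\frac{\chi}{2\sqrt{1+\omega}}\Big(e^{-b^2(1-\varrho)^2\omega'/2}-e^{-b^2(1+\varrho)^2\omega'/2}\Big).$$
This is negligible if $|s-t_j|\ge g$. If $|s-t_j|\le1/b$, then $\chi\ge e^{-1/2}$ and $|1-\varrho|\le1/b$. In that case it is at least $e^{-5/6}/(2\sqrt3)-o(1)\ge0.12$.

Next, $|\Psi'(u)|\le(b+|u|)e^{-u^2/2}$ and $1/q(w)\le2e^{b|w|}\le3e^{|u|}$. So $|Y_j|=O(b)$ and $\mathbb EY_j^2=O(\eta b^2)$. In particular, $T_t$ has variance $O(b^5)$. By Bernstein's inequality, $T_t$ is within $0.02b^3$ of its mean, except with negligible probability.

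Now add independent $\mathcal N(0,\sigma^2I)$ noise to the point, and call the result $X$. Each $T_t$ is a $\mathrm{poly}(d)$-Lipschitz function of the point. For a small enough $\sigma=1/\mathrm{poly}(d)$, the noise changes it by at most $0.01b^3$, except with negligible probability. Since $\eta b^9=b^3$, we conclude that outside an event of negligible probability,
$$T_t(X)>0.06b^3\ \text{ if }|s-t|\le1/b,\qquad T_t(X)<0.06b^3\ \text{ if }|s-t|\ge g.\tag{8}$$

**Step C (The positives hide the secret).** Set $z_j=1$ when $t_j\le g$. The other signs are secret and uniformly random. Define
$$H_z=\{T_t\le0.06b^3\text{ for all }t\},\qquad S=\{T_t\le0.06b^3\text{ for all }t\le g\}.$$
There are at most $2^m\le2^d$ concepts $H_z$, and $S$ does not depend on the secret. Let $z^\circ$ be $z$ with its secret entries replaced by $0$.

By (8), a point with $s\ge0$ fails some test, a point with $s\le0$ passes every secret test, and a point with $s\le-g$ passes every test. So up to negligible mass,
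$$\{s\le-g\}\subseteq\{X\in H_z\}=\{X\in S,\ s\le0\}.$$
In particular, $\mu_z(H_z)=1/2\pm O(g)$.

On $\{s\le0\}$, the measures $M_z$ and $M_{z^\circ}$ differ negligibly, by Step A. Hence the law of the positives is negligibly far from a law that does not depend on the secret. For $n\le e^{cb}$, we may therefore assume at negligible cost that the output $\hat H$ is independent of $z$.

**Step D (The negatives look like the positives).** Up to an additive $O(1/b)$, the error of $\hat H$ under $\mu_z$ is at least
$$M_z(s\le-2g,\ X\notin\hat H)+M_z(s\ge2g,\ X\in\hat H).$$
The density (6) is affine in each $z_j$, so $\mathbb E_zM_z=M_{z^\circ}$. On $\{|s|\ge2g\}$, Step A lets us replace $M_{z^\circ}$ by $M_0$, the measure with all $z_j=0$.

By (7), $M_0$ is invariant under $s\mapsto-s$. The two terms therefore add up to $M_0(s\ge2g)=1/2-O(g)$, whatever $\hat H$ is.

**Conclusion.** Corollary 4.7 transfers this error bound to $D^\star=D_h*\mathcal N(0,\sigma^2I)$ with negligible loss. It also shows that $D^\star(H_z)=1/2\pm O(g)$ except with negligible probability. So some pair $(z,h)$ has both properties.

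This $D^\star$ is log-concave with $\beta=1/\sigma^2$. Given $s$, each block of $D_h$ has density at most twice that of $\pi$, so $\operatorname{tr}\operatorname{Cov}(D^\star)=\mathrm{poly}(d)$. Finally, $b=\Theta(d^{1/11})$ and $g=\Theta(d^{-1/22})$. ∎

## 5 Applications to Other Learning Theory Settings

### 5.1 Mixtures of Log-Concave Distributions

**Theorem 5.1.** Let $\mathcal H$ be a class of convex sets with VC dimension $V$. Let $D^\star$ be a mixture of $k$ unknown log-concave distributions $D_i$, each with $D_i(H^\star)\ge\alpha$. Then $\tilde O\big(d^2k^3(V+\log(1/\delta))/(\alpha^3\varepsilon^4)\big)$ positive samples suffice for error $\varepsilon$ with probability $1-\delta$.

*Proof.* We dilate about a random positive sample. Take $K$ and $\theta$ as in Algorithm 1 with $B=1$. Let $R$ be the law of $X+\theta(X-Y)$ for independent $X,Y\sim P^\star$. Put $t=1/(4K)$ and $\omega=\alpha\varepsilon/(3k)$. Run Peel with
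$$\eta=\omega/2,\qquad\gamma=c_0\omega^2\varepsilon\theta t/(36\psi),$$
and let $L$ be its output. Condition on the guarantee of Lemma 4.1. The false negatives have mass at most $\varepsilon/3$.

The components whose share of $P^\star$ is below $\omega$ have total weight at most $k\omega/\alpha=\varepsilon/3$ in $D^\star$. Consider any other component, and let $P_i=D_i(\cdot\mid H^\star)$. Then $P_i(L)\ge1/2$.

Work in coordinates where $P_i$ is isotropic, with density $p$. Lemma 4.2 gives a convex set $\Lambda\supseteq\mathbb B(0,1/3)$ with $P_i(\Lambda)\ge0.99$. Every $x_0\in(1-t)\Lambda$ has $\mathbb B(x_0,t/3)\subseteq\Lambda$, so it is a valid center for Lemma 4.3. Since $p((1-t)x)\ge e^{-Kt}p(x)$,
$$P_i((1-t)\Lambda)\ge0.99\,(1-t)^de^{-Kt}\ge1/2.$$

If $D_i(L\setminus H^\star)>(\varepsilon/3)D_i(H^\star)$, Lemma 4.3 would give
$$R(L\setminus H^\star)\ge\frac{\omega^2}2\cdot\frac{c_0\varepsilon\theta t}{9\psi}=2\gamma,$$
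which contradicts Lemma 4.1. So these components contribute at most $\varepsilon/3$ in false positives. ∎

### 5.2 Truncated Estimation with Unknown Survival Set

**Corollary 5.2.** In the setting of Theorem 3.1, suppose an estimator has the following guarantee. For every convex $S$ with $D^\star(S)\ge D^\star(H^\star)/2$, it succeeds with probability $1-\delta$ given membership access to $S$ and $n$ samples from $D^\star(\cdot\mid S)$. Then the same task can be solved with probability $1-3\delta$ from $\tilde O(B^4dVn^2/\delta^2)$ samples of $P^\star$, without access to $H^\star$.

*Proof.* Learn $\hat H$ with $\varepsilon=\delta/n$. The relative guarantee implies $D^\star(\hat H)\ge D^\star(H^\star)/2$ and $d_{\rm TV}(P^\star,D^\star(\cdot\mid\hat H))\le\delta/n$. Run the estimator with $S=\hat H$ on $n$ fresh samples from $P^\star$. ∎

### 5.3 Detecting Truncation

**Theorem 5.3.** Let $\mathcal H$ be any class of VC dimension $V$, and suppose Assumption 2 holds. Samples are drawn either from $D^\star$, or from $D^\star(\cdot\mid H^\star)$ for some $H^\star\in\mathcal H$ with $\alpha\le D^\star(H^\star)\le1-\alpha$. Then $V\cdot\mathrm{poly}(d\kappa/\alpha)\log(1/\delta)$ samples suffice to decide which, with probability $1-\delta$ and with no other access to $D^\star$.

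*Proof.* Rescale as in Section 4.2, and take $\tau,p$ from Lemma 4.5 with $\zeta=\alpha$. Let $R$ be the law of a sample plus $\tau Z$. Draw an unperturbed sample and a sample from $R$, both $\xi$-accurate on $\mathcal H$, where $\xi+\sqrt{2\xi}<p/2$. Report truncation if some $H\in\mathcal H$ contains all the unperturbed points and has $\hat R(H^c)\ge p/2$.

If the data are truncated, Lemma 4.5 with $G=\mathbb R^d$ gives $R((H^\star)^c)\ge p$. So $H^\star$ triggers the report.

Otherwise, every $H$ containing the unperturbed points has $D^\star(H^c)\le\xi$. Lemma 4.4 then gives $\hat R(H^c)\le\xi+\sqrt{2\xi}<p/2$. ∎

## A Impossibility Result for a Halfspace Minus a Ball

**Proposition A.1.** Let $d$ be large and $r=d^{1/4}$. For unit vectors $z$, let $H_z=\{x:|x|^2\ge d,\ z\cdot x\le r\}$. Every learner for this class that uses at most $e^{c\sqrt d}$ positive samples has expected error $\Omega(d^{-3/4})$ for some log-concave $D^\star$ and some target with $D^\star(H^\star)=\Omega(d^{-3/4})$.

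*Proof.* Write $t=z\cdot x$. Let $D_z$ have density $e^{-\varphi_z}/Z$ on the slab $|t|\le2r$, where
$$\varphi_z(x)=\max\Big\{\tfrac12(|x|^2-t^2),\ \tfrac d2+9\big(|x|^2-(t-r)_+^2-d\big)\Big\}.$$
Both terms are convex. The normalizer does not depend on $z$, and the first term gives $Z\le4r(2\pi)^{(d-1)/2}$.

On $H_z$, we have $\varphi_z=d/2+9(|x|^2-d)$. So the positives follow a fixed rotation-invariant law conditioned on $-2r\le t\le r$, an event of probability $1-e^{-\Omega(\sqrt d)}$. For uniform $z$, we may therefore take the output to be independent of $z$, at a cost of $e^{-\Omega(\sqrt d)}$.

Fix $x$ in the shell $\Sigma=\{d\le|x|^2\le d+1/9\}$. With constant probability over $z$, we have $|t|\le r$. In that case $x\in H_z$ and $\varphi_z(x)\le d/2+1$.

If instead $1.5r\le t\le2r$, then $x\notin H_z$ and $\varphi_z(x)\le d/2+1-t^2/2$. In this range, the density of $t$ is $\Theta(1)\,(1-t^2/|x|^2)^{(d-3)/2}=\Omega(e^{-t^2/2})$.

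So after averaging over $z$, each label has density $\Omega(e^{-d/2}/Z)$ throughout $\Sigma$. The Gaussian measure of $\Sigma$ is $\Theta(d^{-1/2})$, which gives $e^{-d/2}\operatorname{vol}(\Sigma)/Z=\Omega(d^{-3/4})$. This bounds from below both the mass of the positives and the expected error of any output independent of $z$. ∎
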